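\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\cP}{\mathcal P}
\newcommand{\cH}{\mathcal H}
\newcommand{\cR}{\mathcal R}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Lip}{Lip}

\title{Limits on the local convergence rate of weighted alternating projections for complex frequency estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sum of $k$ complex exponentials can be fitted to sampled data by projecting alternately onto $N\times N$ Hankel matrices and matrices of rank $k$, with the same positive weight on rows and columns. We ask how far the local linear convergence can be improved by the choice of weight. For every log-concave weight and every $N>k$, the worst-case convergence factor is at least $1-C/k$. For such weights and $N=k+2$ it is at least $1-C/(k\log(k+1))$. Binomial weights give a factor of at most $1-c/(k\log(k+1))$ for all $N>k$, however close the frequencies are. The first bound extends to arbitrary positive weights with an explicit loss.
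\end{abstract}

\section{Introduction}
This paper concerns the speed of the alternating projection method, or Cadzow's method \cite{Cadzow}, for approximating a sequence by a sum of $k$ exponentials. Andersson, Carlsson and Ivert \cite{ACI} formulate the method for an arbitrary positive weight $w$ on the rows and columns of an $N\times N$ Hankel matrix. The error in the sequence is then weighted by $\omega=w*w$, and approximately Gaussian weights are their main example. They give a fast implementation of each step and prove linear convergence near a generic exponential sum. The convergence factor depends on an angle between two manifolds, which they show to be positive but do not estimate.

The link between rates and angles comes from \cite{LM,AC}. Later work includes convergence from arbitrary data when $k=1$ \cite{KPP}, local convergence at a power rate without an angle condition \cite{Noll}, and a quadratically convergent method with more expensive steps \cite{SS}; see also the survey \cite{GU}. The choice of weights is studied in \cite{GZ,ZG,Carlsson}, mainly in order to make $\omega$ flat, and \cite{ZG} also considers its effect on convergence. We know of no published bound on what a choice of weight can achieve for the rate.

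Write $1-\gamma$ for the worst local convergence factor, taken over all sums of $k$ exponentials with complex frequencies. Then $1/\gamma$ measures the number of iterations per digit. We show that $1/\gamma\ge ck$ for every log-concave weight and every $N>k$. This class contains the constant weight and all Gaussians. For other weights we obtain the same bound with a loss, controlled either by $N/k$ or by the distance from $w$ to the log-concave weights. For log-concave weights and $N=k+2$, the bound improves to $ck\log(k+1)$.

In the other direction, the binomial weight, a discrete Gaussian of variance $(N-1)/4$, gives $1/\gamma\le Ck\log(k+1)$ for all $N>k$. Among log-concave weights, the best guarantee that depends on $k$ alone is therefore of order exactly $k\log(k+1)$ iterations per digit.

The slow examples are found with the Borsuk--Ulam theorem, and the logarithm comes from the Pl\"ucker formulas for a rational normal curve. The result for binomial weights rests on a weak factorization of polynomials with a constant independent of the degree, which is proved in the appendix.

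\section{Preliminaries}
Section \ref{s:dual} translates the problem into one about polynomials, and Section \ref{s:move} records a formula that will be used twice. Throughout, $d=N-1$ and $1\le k\le d$. The letters $c$ and $C$ denote positive absolute constants, and $\|\cdot\|_F$ is the Hilbert--Schmidt norm.

\subsection{Hankel matrices and polynomials}\label{s:dual}
Let $w=(w_j)_{j=0}^d$ be positive and put $\omega=w*w$. We call $w$ \emph{log-concave} if $w_j^2\ge w_{j-1}w_{j+1}$ for $0<j<d$. Complex $N\times N$ matrices are given the norm
$$\|B\|_w^2=\sum_{i,j=0}^d w_iw_j|B_{ij}|^2.$$
The map $Hf=(f_{i+j})$ is an isometry from $\ell^2(\omega)$ onto the space $\cH$ of Hankel matrices. Let $\cR_k$ be the set of matrices of rank at most $k$. Let $\cH_k^n$ be the set of all $Hf$ with
$$f_m=\sum_{l=1}^k c_lz_l^m,\qquad c_l\neq0,\quad z_1,\dots,z_k\in\C\text{ distinct and nonzero}.$$
As in \cite{ACI}, $p(z)=\prod_l(z-z_l)$ is called the \emph{central polynomial} of such a matrix.

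Let $\cP_m$ denote the polynomials of degree at most $m$. On $\cP_d$ and $\cP_{2d}$ we use the norms
$$\|a\|^2=\sum_j|a_j|^2/w_j,\qquad \|G\|_*^2=\sum_m|G_m|^2/\omega_m.$$
Elements of $\cP_d\otimes\cP_d$ are polynomials $W(z,y)$, and the pairing $\sum B_{ij}W_{ij}$ identifies this space isometrically with the dual of the matrix space. The transpose of $H$ is the restriction to the diagonal,
$$D:\cP_d\otimes\cP_d\to\cP_{2d},\qquad DW(z)=W(z,z).$$
In particular $DD^*=I$.

For $0\ne p\in\cP_k$, put $K_p=p\cP_{d-k}$ and let $D_p$ be the restriction of $D$ to $K_p\otimes K_p$. Its range is $p^2\cP_{2d-2k}$, which has codimension $2k$. (The role of $p^2$ is well known, cf.\ \cite[Section 3.5]{GU}.) Let $\gamma(p)\in(0,1]$ be the square of the smallest nonzero singular value of $D_p$. Equivalently, $\gamma(p)$ is the largest number such that every $G\in p^2\cP_{2d-2k}$ can be written as
\begin{equation}\label{gamma}
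G=DW,\qquad W\in K_p\otimes K_p,\qquad \gamma(p)\|W\|^2\le\|G\|_*^2.
\end{equation}
Since the rank of $D_p$ is constant, $\gamma(p)$ is continuous in $p$. We set
$$\gamma_w(N,k)=\min_{0\ne p\in\cP_k}\gamma(p).$$
By continuity, this is also the infimum over the central polynomials of matrices in $\cH_k^n$.

\subsection{Moving projections}\label{s:move}
Let $X$ be a finite-dimensional subspace of a Hilbert space, let $\psi$ be a bounded self-adjoint operator, and let $Q_s$ be the orthogonal projection onto $e^{s\psi}X$. Differentiating $Q_se^{s\psi}x=e^{s\psi}x$ for $x\in X$, and $Q_s^2=Q_s$, we get
\begin{equation}\label{move}
\frac{d}{ds}Q_s=(I-Q_s)\psi Q_s+Q_s\psi(I-Q_s).
\end{equation}
The norm of this operator equals $\|(I-Q_s)\psi Q_s\|=\|\psi Q_s-Q_s\psi\|$.

\section{Alternating projections}
One iteration of the method is the map $F=P_{\cH}P_{\cR_k}$ on $\cH$, where both factors are nearest point maps for $\|\cdot\|_w$. The following proposition says that $1-\gamma(p)$ is its exact local convergence factor. It is a form of the angle estimates in \cite{LM,AC}, and we include a proof because we need both directions.

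\begin{proposition}\label{p:rate}
Let $A\in\cH_k^n$ have central polynomial $p$. Put $\theta=1-\gamma(p)$, let $\epsilon>0$, and write $B_j=F^j(B_0)$.
\begin{itemize}
\item[(a)] For all $B_0\in\cH$ sufficiently close to $A$, the iterates converge to some $B_\infty\in\cH_k^n$, and $\|B_j-B_\infty\|_w=O((\theta+\epsilon)^j)$.
\item[(b)] If $\epsilon<\theta$, there are $B_0\in\cH$ arbitrarily close to $A$ such that, for all $j$,
$$\|B_{j+1}-B_j\|_w\ge\tfrac12(\theta-\epsilon)^j\|B_1-B_0\|_w>0.$$
\end{itemize}
\end{proposition}

\begin{proof}
The matrix $A$ has rank $k$ and kernel $K_p$, so the tangent space $T$ of $\cR_k$ at $A$ is the annihilator of $K_p\otimes K_p$. The map $F$ is smooth near $A$, and $F'(A)=P_{\cH}P_T|_{\cH}$ is self-adjoint and positive semidefinite. Moreover,
$$\langle(I-F'(A))Hf,Hf\rangle_w=\dist(Hf,T)^2=\|D_p^Tf\|^2.$$
Hence $1$ is an eigenvalue of $F'(A)$ of multiplicity $2k$, and the largest remaining eigenvalue is $\theta$.

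The map $(c_l,z_l)_l\mapsto Hf$ is an immersion, by the confluent Vandermonde determinant. A small piece of its image is thus a manifold $\mathcal M\ni A$ of fixed points of $F$, of complex dimension $2k$. Its tangent space at $A$ is the eigenspace for $1$. If $B$ is close to $A$ and $A'\in\mathcal M$ is nearest to $B$, then $B-A'$ is almost orthogonal to this eigenspace, and so
$$\|F(B)-A'\|_w\le(\theta+\epsilon)\dist(B,\mathcal M).$$
We may assume $\theta+\epsilon<1$. Then the distance to $\mathcal M$ decreases geometrically, and each step is at most twice that distance. This proves (a), and shows that the orbit stays within $O(\|B_0-A\|_w)$ of $A$.

For (b), put $\Delta_j=B_{j+1}-B_j$. Given $\delta>0$, we have $\|\Delta_{j+1}-F'(A)\Delta_j\|_w\le\delta\|\Delta_j\|_w$ for all $j$ if $B_0$ is close enough to $A$. Let $\Pi$ be the spectral projection for $\{\theta,1\}$, and let $\theta'\in[0,\theta)$ bound the other eigenvalues. If $\|(I-\Pi)\Delta_j\|_w\le\|\Pi\Delta_j\|_w$, then
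$$\|\Pi\Delta_{j+1}\|_w\ge(\theta-2\delta)\|\Pi\Delta_j\|_w,\qquad
\|(I-\Pi)\Delta_{j+1}\|_w\le(\theta'+2\delta)\|\Pi\Delta_j\|_w.$$
For small $\delta$ the condition therefore persists. It holds for $j=0$ if $B_0=A+tE$, where $E$ is an eigenvector for $\theta$ and $t\neq0$ is small, since then $\Delta_0=t(\theta-1)E+o(t)$.
\end{proof}

We can now state the main results. Let $\kappa(w)$ be the least $\kappa\ge0$ such that $e^{-\kappa}\tilde w\le w\le\tilde w$ for some log-concave $\tilde w$.

\begin{theorem}\label{t:slow}
\begin{itemize}
\item[(i)] For all $N>k\ge1$ and every positive weight $w$,
$$\gamma_w(N,k)\le\frac Ck\min\Big\{\frac Nk,\ (1+\kappa(w))^2\Big\}.$$
\item[(ii)] If $w$ is log-concave and $N=k+2$, then $\gamma_w(N,k)\le C/(k\log(k+1))$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{t:fast}
If $w_j=\binom{N-1}{j}$, then $\gamma_w(N,k)\ge c/(k\log(k+1))$ for all $N>k\ge1$.
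\end{theorem}

Together, the theorems give
\begin{equation}\label{minimax}
\frac{c}{k\log(k+1)}\le\inf_{N>k}\ \sup_{w\text{ log-concave}}\gamma_w(N,k)\le\frac{C}{k\log(k+1)}.
\end{equation}
If the supremum is taken over all positive weights, the same quantity is at most $C/k$. Note also that $\kappa(w)\le\log(\max w/\min w)$. Thus the worst-case factor can stay bounded away from $1$ as $k\to\infty$ only if $\max w/\min w$ grows at least exponentially in $\sqrt k$. Finally, since $\gamma(p)$ is continuous, the slow convergence occurs for an open set of nodes and for arbitrary nonzero amplitudes. It is not confined to the thin exceptional set of \cite{ACI}.

\section{Slow convergence for signals of any length}
In this section we prove Theorem \ref{t:slow}(i). We attach an extremal polynomial to each $p$ and show that its square cannot have large norm for every $p$.

\subsection{An odd map}
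The first lemma uses the familiar principle that a bound on Morse indices limits the topology of a level set, cf.\ \cite{BL}.

\begin{lemma}\label{l:odd}
Let $V$ and $Y$ be finite-dimensional complex Hilbert spaces. Let $T:V\otimes V\to Y$ be a linear contraction with $T(x\otimes y)=T(y\otimes x)$ and $\|T\|_F^2\le S$. For each integer $m\ge1$ there is a continuous odd map $\Theta:V\to\R^{2m+1}$ such that every unit vector $x$ with $\Theta(x)=0$ satisfies
$$\|T(x\otimes x)\|^2\le 8/m+64S/m^2.$$
\end{lemma}

\begin{proof}
Let $(e_j)$ be an orthonormal basis of $V$. The Hermitian form $\tau(x)=\sum_j\|T(x\otimes e_j)\|^2$ has trace at most $S$. The span $E$ of its eigenvectors with eigenvalue greater than $2S/m$ therefore has real dimension at most $m$. Let $\Sigma$ be the unit sphere of $E^\perp$, and consider $\Phi(x)=\|T(x\otimes x)\|^2$ on $\Sigma$. Expanding along great circles shows that half the Hessian of $\Phi$ at $x$ is the real quadratic form
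$$q(v)=4\|T(x\otimes v)\|^2+2\,\mathrm{Re}\langle v\otimes v,T^*T(x\otimes x)\rangle-2\Phi(x)\|v\|^2.$$
The first term is nonnegative and has real trace at most $8\tau(x)\le16S/m$. As a form on $V$, the second has eigenvalues $\pm2s_j$, where the $s_j$ are the Takagi values of the symmetric tensor $T^*T(x\otimes x)$. Here $\sum s_j^2\le\Phi(x)$.

Suppose that $q$ has $r$ eigenvalues that are at least $-\Phi(x)$. Taking the trace over their eigenspaces gives
$$r\Phi\le16S/m+2\sqrt{r\Phi}\le16S/m+r\Phi/2+2.$$
Thus $r\le m$ whenever $\Phi(x)\ge\epsilon:=4/m+32S/m^2$.

Approximate $\Phi$ in $C^2$ by a Morse function on $\Sigma/\{\pm1\}$, and let $Z$ be its superlevel set at a regular value near $3\epsilon/2$. If the approximation is close enough, the preimage $\tilde Z\subset\Sigma$ satisfies
$$\{\Phi\ge2\epsilon\}\subset\tilde Z\subset\{\Phi\ge\epsilon\},$$
and the Hessian has at most $m$ positive eigenvalues at each critical point in $Z$. By Morse theory \cite[\S3]{Milnor}, $Z$ is homotopy equivalent to a CW complex of dimension at most $m$. By cellular approximation, the double cover $\tilde Z\to Z$ is then classified by a map into $\R P^m$. This gives an odd continuous map from $\tilde Z$ to the unit sphere of $\R^{m+1}$. Extend it continuously to $V$, and let $\Theta_1:V\to\R^{m+1}$ be the odd part of the extension. Then $\Theta=(P_E,\Theta_1)$ has the required property.
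\end{proof}

\subsection{Extremal polynomials}
For real $s$, let $\|\cdot\|_s$ and $\|\cdot\|_{*,s}$ be the norms belonging to the weight $e^{-sj/k}w_j$. The substitution $z\mapsto e^{s/(2k)}z$ shows that all these weights have the same value of $\gamma_w(N,k)$. For $0\ne p\in\cP_k$, put
$$\chi_s(p)=\min\{\|pb\|_s^2:\ b\in\cP_{d-k},\ b(0)=1\},$$
and let $a_s(p)=pb$ be the minimizer. It is continuous and odd in $p$.

Let $a=pb$ with $b\in\cP_{d-k}$ and $b(0)=1$. If $W=p(z)p(y)Y(z,y)\in K_p\otimes K_p$ and $DW=a^2$, then $Y(0,0)=1$. The functional $pb\mapsto b(0)$ on $K_p$ has norm $\chi_s(p)^{-1/2}$, so $\|W\|_s\ge\chi_s(p)$. By (\ref{gamma}),
\begin{equation}\label{test}
\gamma_w(N,k)\le\|a^2\|_{*,s}^2/\chi_s(p)^2.
\end{equation}

\begin{lemma}\label{l:tilt}
If $w$ is log-concave, then $\chi_s(p)\le e^s\chi_0(p)$ for $s\ge0$.
\end{lemma}

\begin{proof}
Define $\Lambda z^j=jz^j$. Since $a_s$ is the minimizer, $\frac d{ds}\chi_s=k^{-1}\langle\Lambda a_s,a_s\rangle_s$. All the weights $e^{-sj/k}w_j$ are log-concave, so it suffices to prove $\langle\Lambda a_0,a_0\rangle\le k\|a_0\|^2$.

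Write $t(X)=\tr(\Lambda P_X)$ for a subspace $X$. Let $K'=p\cP_{d-k-1}$, which has dimension $d-k$. The orthogonal complement of $zK'$ in $K_p$ is spanned by $a_0$, so
$$\langle\Lambda a_0,a_0\rangle/\|a_0\|^2=t(K_p)-t(zK')\le d+t(K')-t(zK').$$
In the orthonormal basis $\sqrt{w_j}z^j$, multiplication by $z$ is the diagonal operator $e^\psi$ followed by the shift, where $\psi_j=\frac12\log(w_j/w_{j+1})$ is nondecreasing in $j$. Hence $t(zK')=d-k+t(e^\psi K')$. If $Q_s$ projects onto $e^{s\psi}K'$, then (\ref{move}) gives
$$\frac d{ds}\tr(\Lambda Q_s)=\sum_{i,j}|Q_s(i,j)|^2(i-j)(\psi_i-\psi_j)\ge0.$$
Thus $t(zK')\ge d-k+t(K')$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:slow}(i)]
Apply Lemma \ref{l:odd} with $T=D$, $S=2N-1$ and $m=k$. The unit sphere of $\cP_k$ has dimension $2k+1$, so by the Borsuk--Ulam theorem $\Theta(a_0(p)/\|a_0(p)\|)=0$ for some $p$. Then (\ref{test}) gives $\gamma_w\le8/k+128N/k^2$.

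For the other bound, let $J=\lfloor\kappa(w)\rfloor+1$. Since $\gamma_w\le1$, we may assume $k\ge2J$. Put $m=\lfloor k/(2J)\rfloor$. For $s=1,\dots,J$, let $T_s$ be the map $D$, with the norm $\|\cdot\|_s$ on its domain and $\|\cdot\|_{*,s-1}$ on its range. Its singular values are $e^{-l/(2k)}$, $0\le l\le2d$, so Lemma \ref{l:odd} applies with $S=k+1$. Since $J(2m+1)\le2k+1$, the Borsuk--Ulam theorem gives a single $p$ such that
$$\|a_s(p)^2\|_{*,s-1}^2\le\Big(\frac8m+\frac{64(k+1)}{m^2}\Big)\chi_s(p)^2\le\frac{CJ^2}{k}\chi_s(p)^2,\qquad s=1,\dots,J.$$
Lemma \ref{l:tilt}, applied to $\tilde w$, gives $\chi_J(p)\le e^{\kappa(w)+J}\chi_0(p)\le e^{2J}\chi_0(p)$. Hence $\chi_s(p)\le e^2\chi_{s-1}(p)$ for one of these $s$. Using (\ref{test}) with index $s-1$ and $a=a_s(p)$, we get $\gamma_w\le CJ^2/k$.
\end{proof}

\section{The logarithmic factor}
In this section $w$ is log-concave, and we prove Theorem \ref{t:slow}(ii).

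\subsection{A trace inequality}
We use the following case of Lacey's theorem on the bilinear maximal function \cite{Lacey}: if $u\in L^2(\R)$ and
$$Mu(\xi)=\sup_{r>0}\frac1{2r}\int_{-r}^r|u(\xi-y)u(\xi+y)|\,dy,$$
then $\|Mu\|_{L^1}\le C\|u\|_{L^2}^2$.

\begin{lemma}\label{l:trace}
For self-adjoint operators $\Gamma,\Gamma'$ on $\cP_d$ we have $\tr\big(D^*D(\Gamma\otimes\Gamma')\big)\le C\|\Gamma\|_F\|\Gamma'\|_F$.
\end{lemma}

\begin{proof}
Put $\pi_{ij}=w_iw_j/\omega_{i+j}$. On the antidiagonal $i+j=m$, this is a symmetric log-concave probability vector. It is therefore a convex combination of uniform distributions on the sets $\{i+j=m,\ |i-j|\le h\}$, where $h\equiv m \pmod 2$. Such a set has $h+1$ elements.

Given $x_j\ge0$, let $u=x_j$ on $(j-\frac12,j+\frac12)$ and $u=0$ elsewhere. Taking $r=(h+1)/2$ shows that the mean of $x_ix_j$ over the set above is at most $2Mu(\xi)$ whenever $|\xi-m/2|<1/4$. Integrating over these $\xi$ and summing over $m$, we get
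$$\sum_{i,j}\pi_{ij}x_ix_j\le4\|Mu\|_{L^1}\le C\sum_j x_j^2.$$
So the symmetric nonnegative matrix $(\pi_{ij})$ has norm at most $C$.

In the orthonormal monomial bases, $D^*D$ has entries $\sqrt{\pi_{ij}\pi_{i'j'}}\le\frac12(\pi_{ij}+\pi_{i'j'})$ when $i+j=i'+j'$, and zero otherwise. By symmetry, the trace is at most
$$\sum_l\sum_{i,j}\pi_{ij}|\Gamma_{i,i+l}||\Gamma'_{j,j-l}|\le C\|\Gamma\|_F\|\Gamma'\|_F,$$
where we used the norm bound for each $l$ and then the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Two-dimensional kernels}
\begin{proposition}\label{p:two}
Let $N=k+2$, and let $\ell_1,\ell_2\in\cP_1$ be linearly independent. Let $S_1$ be the squared Hilbert--Schmidt norm of the map $\ell_1p\mapsto\ell_2p$ from $\ell_1\cP_k$ onto $\ell_2\cP_k$, and let $S_2$ be that of its inverse. Then $\gamma_w(N,k)\le C/\sqrt{S_1S_2}$.
\end{proposition}

\begin{proof}
Here $K_p=p\cP_1$, and the kernel of $D_p$ consists of the antisymmetric tensors. The tensor $\frac12(\ell_1p\otimes\ell_2p+\ell_2p\otimes\ell_1p)$ is orthogonal to it, so
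\begin{equation}\label{two}
\gamma(p)\le\frac{2\|\ell_1\ell_2p^2\|_*^2}{\|\ell_1p\|^2\|\ell_2p\|^2}.
\end{equation}
Rescale $\ell_2$ so that $S_1=S_2=S$. By the singular value decomposition, $\cP_k$ has a basis $(p_j)$ with $\ell_1p_j=f_j$ and $\ell_2p_j=\sqrt{\rho_j}e_j$, where $(f_j)$ and $(e_j)$ are orthonormal and $\rho_1\ge\rho_2\ge\dots>0$. Thus $\sum\rho_j=\sum\rho_j^{-1}=S$. Put
$$x_j=\max(1,\rho_j^{-1}),\qquad y_j=\max(\rho_j,\rho_j^{-1}),\qquad p=\sum_j\varepsilon_j\sqrt{x_j}\,p_j,$$
where the $\varepsilon_j$ are independent and uniform on the unit circle. Then $\|\ell_1p\|^2\ge S$ and $\|\ell_2p\|^2\ge S$ for every outcome.

For $i\le j$ we have $x_ix_j\rho_j\le\min(y_i,y_j)$. Indeed, the left side is $\rho_j$ if $\rho_j\ge1$, is $\rho_i^{-1}$ if $\rho_i\le1$, and is $1$ otherwise. The products $\varepsilon_i\varepsilon_j$, $i\le j$, are orthonormal, so
$$\mathbb E\|\ell_1\ell_2p^2\|_*^2\le4\sum_{i\le j}x_ix_j\rho_j\|f_ie_j\|_*^2\le4\sum_{i,j}\sqrt{y_iy_j}\,\|f_ie_j\|_*^2.$$
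Apply Lemma \ref{l:trace} with $\Gamma=\sum\sqrt{y_i}f_if_i^*$ and $\Gamma'=\sum\sqrt{y_j}e_je_j^*$. It bounds the last sum by $C\sum y_j\le2CS$, and (\ref{two}) completes the proof.
\end{proof}

Two examples with $N=k+2$ show that the weight matters. For the Gaussian $w_j=e^{-\alpha(j-d/2)^2}$, $\alpha>0$, the pair $\ell_1=1$, $\ell_2=z$ gives $\gamma_w\le Ce^{-\alpha k}$. For $w=1$, take the pair $1-z$, $1+z$ and test on the polynomials with coefficients $(\pm1)^j\sin(\pi(j+1)/N)$. This gives $S_1,S_2\ge\cot^2(\pi/(2N))$, and hence $\gamma_w\le C/k^2$.

\begin{proof}[Proof of Theorem \ref{t:slow}(ii)]
For $z_1\in\C$, let $\phi_0,\dots,\phi_d$ be the orthonormal basis of $\cP_d$ with
$$\phi_j(z)=h_j(z_1)(z-z_1)^j+\text{higher powers of }(z-z_1),\qquad h_j(z_1)>0.$$
Put $u=\sum_{j=1}^dh_j^2/h_{j-1}^2$, and take $\ell_i=z-z_i$ with $z_2\ne z_1$. For $j\ge1$, the coefficient of $\phi_{j-1}$ in $\phi_j\ell_2/\ell_1$ is $(z_1-z_2)h_j(z_1)/h_{j-1}(z_1)$. Hence $S_1\ge|z_1-z_2|^2u(z_1)$, and by symmetry
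\begin{equation}\label{SS}
\sqrt{S_1S_2}\ge|z_1-z_2|^2\sqrt{u(z_1)u(z_2)}.
\end{equation}

The integral of $u$ does not depend on the weight. To see this, let $v(z)=(\sqrt{w_j}z^j)_{j=0}^d$, and let $\Delta_j$ be the Gram determinant of $v,v',\dots,v^{(j-1)}$, with $\Delta_0=1$. The number $j!\,h_j$ is the distance from $v^{(j)}$ to the span of the lower derivatives, so $(j!\,h_j)^2=\Delta_{j+1}/\Delta_j$. Jacobi's determinant identity gives the infinitesimal Pl\"ucker formula \cite[Chapter 2.4]{GH},
$$\partial\bar\partial\log\Delta_j=\frac{\Delta_{j+1}\Delta_{j-1}}{\Delta_j^2}=j^2\frac{h_j^2}{h_{j-1}^2},\qquad 1\le j\le d.$$
By the Cauchy--Binet formula, $\Delta_j$ is a polynomial in $|z|^2$ of degree $j(N-j)$ with positive coefficients. The left side therefore tends to zero at infinity, and its area integral is $\pi j(N-j)$. Consequently
$$\int_{\C}u\,dA=\pi\sum_{j=1}^{N-1}\frac{N-j}{j}\ge cN\log N.$$

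Let $u$ attain its maximum $u_1$ at $z_1$, and put $\beta=\sup_z|z-z_1|^2\sqrt{u_1u(z)}$. Then
$$\int_{\C}u\,dA\le\int_{\C}\min\Big\{u_1,\frac{\beta^2}{u_1|z-z_1|^4}\Big\}\,dA=2\pi\beta.$$
So $z_2$ can be chosen to make the right side of (\ref{SS}) at least $cN\log N$. Now apply Proposition \ref{p:two}.
\end{proof}

\section{Binomial weights}
We now take $w_j=\binom dj$, so that $\omega_m=\binom{2d}m$. From here on, $\cP_m$ is identified with the homogeneous forms of degree $m$ in $\zeta=(\zeta_0,\zeta_1)\in\C^2$. Let $\sigma$ be normalized surface measure on the unit sphere of $\C^2$, and let $\|\cdot\|_2$ be the norm of $L^2(\sigma)$ or $L^2(\sigma\times\sigma)$. Our norms are now the Bombieri norms,
\begin{equation}\label{norms}
\|a\|^2=(d+1)\|a\|_2^2,\qquad\|W\|^2=(d+1)^2\|W\|_2^2,\qquad\|G\|_*^2=(2d+1)\|G\|_2^2.
\end{equation}
Write $\zeta\wedge\eta=\zeta_0\eta_1-\zeta_1\eta_0$. For unit vectors,
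$$[\zeta,\eta]=|\zeta\wedge\eta|=(1-|\langle\zeta,\eta\rangle|^2)^{1/2}$$
is the chordal metric on the projective line, and Lipschitz constants refer to it. A disc of radius $r\le1$ has measure $r^2$. The orthogonal projection $\Pi$ of $L^2(\sigma)$ onto $\cP_m$ has kernel $(m+1)\langle\zeta,\eta\rangle^m$. For $m\ge1$ we have
\begin{equation}\label{schur}
|\langle\zeta,\eta\rangle|^m\le e^{-m[\zeta,\eta]^2/2},\qquad
\int[\zeta,\eta]^je^{2\sqrt m[\zeta,\eta]-m[\zeta,\eta]^2/2}\,d\sigma(\eta)\le Cm^{-1-j/2}\quad(j=0,1).
\end{equation}

We shall solve (\ref{gamma}) by cutting $G$ into pieces that are concentrated on discs of radius about $\sqrt{k/d}$ and are still divisible by $p^2$. Each piece is handled by the following result, proved in Section \ref{appendix}.

\begin{proposition}\label{p:factor}
Let $g\in\cP_{2n}$, let $\mu$ be a positive measure with bounded density with respect to $\sigma$, and let $L$ be an invertible $2\times2$ matrix. Then there is $W\in\cP_n\otimes\cP_n$ with $W(\zeta,\zeta)=g(\zeta)$ and
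$$\|W\|_{L^2(\mu\times\mu)}\le7\sup_{|t|=1}\int\frac{|L\zeta|\,|Lt|}{|\det L|\,[\zeta,t]}\,|g(\zeta)|\,d\mu(\zeta).$$
\end{proposition}

\subsection{Localization}
The next lemma says that prescribing $l$ zeros increases the range of the projection $\Pi$ by a factor of at most $C\sqrt l$, wherever the zeros are. The proof combines exponential conjugation, as in \cite{CT}, with a trace argument in the spirit of \cite{BS}.

\begin{lemma}\label{l:local}
There is an absolute constant $c_0\in(0,1]$ with the following property. Let $1\le l\le m$ and $0\ne q\in\cP_l$, and let $Q$ be the orthogonal projection of $L^2(\sigma)$ onto $q\cP_{m-l}$. If $\psi$ is a real function on the projective line with $\Lip\psi\le c_0\sqrt{m/l}$, then $\|e^\psi Qe^{-\psi}\|\le2$.
\end{lemma}

\begin{proof}
For $|s|\le1$, let $\Pi_s$ and $Q_s$ be the orthogonal projections onto $e^{s\psi}\cP_m$ and $e^{s\psi}q\cP_{m-l}$. Put $P_s=\Pi_s-Q_s$, and define $P_s'$ in the same way with $m+1$ in place of $m$. Both $P_s$ and $P_s'$ have rank $l$.

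For $f\in\cP_m$, the distance from $\psi e^{s\psi}f$ to $e^{s\psi}\cP_m$ is at most $\|e^{s\psi}(\psi\Pi-\Pi\psi)f\|_2$. Since $\Lip\psi\le\sqrt m$, Schur's test and (\ref{schur}) apply to $e^{s\psi}(\psi\Pi-\Pi\psi)e^{-s\psi}$. They give
\begin{equation}\label{comm1}
\|\psi\Pi_s-\Pi_s\psi\|\le Cm^{-1/2}\Lip\psi.
\end{equation}
For $f\in\cP_{m+1}$ and $\alpha=0,1$ we have
$$(I-\Pi)(\bar\zeta_\alpha f)(\zeta)=\int\big((m+2)\bar\zeta_\alpha\langle\zeta,\eta\rangle-(m+1)\bar\eta_\alpha\big)\langle\zeta,\eta\rangle^mf(\eta)\,d\sigma(\eta).$$
The first factor has modulus at most $1+(m+1)[\zeta,\eta]$. The same argument therefore gives, with $\delta=C/m$,
$$\sum_\alpha\|(I-\Pi_s)\bar\zeta_\alpha f\|_2^2\le\delta\|f\|_2^2,\qquad f\in e^{s\psi}\cP_{m+1}.$$

Multiplication by $\zeta_\alpha$ maps $q\cP_{m-l}$ into $q\cP_{m+1-l}$, so $Q_s\bar\zeta_\alpha P_s'=0$. Sum the last inequality over an orthonormal basis of the range of $P_s'$, and use $|\zeta_0|^2+|\zeta_1|^2=1$. In terms of integral kernels, this yields
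\begin{align*}
l(1-\delta)\le\sum_\alpha\|P_s\bar\zeta_\alpha P_s'\|_F^2
&\le\iint|P_s(\zeta,\eta)|\,|P_s'(\zeta,\eta)|\,|\langle\zeta,\eta\rangle|\,d\sigma\,d\sigma\\
&\le\frac l2+\frac12\iint|P_s(\zeta,\eta)|^2\big(1-[\zeta,\eta]^2\big)\,d\sigma\,d\sigma.
\end{align*}
Hence $\iint|P_s(\zeta,\eta)|^2[\zeta,\eta]^2\le2l\delta$, and so $\|\psi P_s-P_s\psi\|_F\le\sqrt{2l\delta}\Lip\psi$.

Together with (\ref{comm1}) and (\ref{move}), this gives $\|\frac d{ds}Q_s\|\le Cc_0$. Choose $c_0$ so small that $\|Q_1-Q_{-1}\|\le1/2$. If $u=e^\psi Qe^{-\psi}f$, then $Q_1u=u$ and $Q_{-1}(f-u)=0$. Thus $\|f\|_2\ge\|Q_{-1}u\|_2\ge\|u\|_2/2$.
\end{proof}

\subsection{Proof of Theorem \ref{t:fast}}
Fix $0\ne p\in\cP_k$ and $G\in p^2\cP_{2d-2k}$, and let $Q$ be the orthogonal projection onto the latter space. Put $r=5c_0^{-1}\sqrt{k/d}$. Choose a maximal $r$-separated set $\{\xi_\nu\}$ in the projective line, and a Borel partition $\{E_\nu\}$ with $[\zeta,\xi_\nu]\le r$ on $E_\nu$. Set
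$$\lambda_\nu(\zeta)=\big(1+[\zeta,\xi_\nu]^2/r^2\big)^{1/2},\qquad G_\nu=Q(1_{E_\nu}G),\qquad A_\nu=\|\lambda_\nu^5G_\nu\|_2.$$
Then $\sum G_\nu=G$. Both $\lambda_\nu$ and $\log\lambda_\nu$ have Lipschitz constant at most $1/r$. A disc of radius $jr$ contains at most $(2j+1)^2$ of the points $\xi_\nu$. From this and a direct integration,
\begin{equation}\label{lambda}
\sum_\nu\lambda_\nu(\zeta)^{-4}\le C,\qquad\int\lambda_\nu^{-4}\,d\sigma\le r^2.
\end{equation}
We also have
\begin{equation}\label{pieces}
A_\nu\le C\|1_{E_\nu}G\|_2,\qquad\lambda_\nu^5|G_\nu|\le C\sqrt d\,A_\nu.
\end{equation}
The first estimate is Lemma \ref{l:local} with $m=2d$, $q=p^2$ and $\psi=5\log\lambda_\nu$. The second follows from $G_\nu=\Pi G_\nu$, the Cauchy--Schwarz inequality and (\ref{schur}).

Let $L$ fix $\xi_\nu$ and multiply the orthogonal direction by $(1+r^{-2})^{1/2}$. Then $|L\zeta|=\lambda_\nu(\zeta)$ and $|\det L|\ge1/r$. Apply Proposition \ref{p:factor} with $g=G_\nu/p^2$ and $d\mu=|p|^2\lambda_\nu^2\,d\sigma$, and multiply the result by $p(\zeta)p(\eta)$. This gives $W_\nu\in K_p\otimes K_p$ with $DW_\nu=G_\nu$. Since $\lambda_\nu(t)\le\lambda_\nu(\zeta)+[\zeta,t]/r$,
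$$\|(\lambda_\nu\otimes\lambda_\nu)W_\nu\|_2\le7\sup_t\int\lambda_\nu^5|G_\nu|\Big(\frac{r}{\lambda_\nu[\zeta,t]}+\frac1{\lambda_\nu^2}\Big)\,d\sigma(\zeta).$$

By (\ref{lambda}), the second term contributes at most $rA_\nu$ to the integral. By (\ref{pieces}), the first contributes at most $CrA_\nu$ on the disc $[\zeta,t]\le d^{-1/2}$. Outside that disc we use the Cauchy--Schwarz inequality and
\begin{align*}
\int_{[\zeta,t]>d^{-1/2}}\frac{r^2\,d\sigma}{\lambda_\nu^2[\zeta,t]^2}
&\le r^2\log(r^2d)+\frac12\int_{[\zeta,t]>r}\Big(\frac1{\lambda_\nu^4}+\frac{r^4}{[\zeta,t]^4}\Big)d\sigma\\
&\le r^2\big(\log(r^2d)+1\big).
\end{align*}
As $r^2d=25k/c_0^2$, it follows that
$$\|(\lambda_\nu\otimes\lambda_\nu)W_\nu\|_2^2\le Cr^2\log(k+1)\|1_{E_\nu}G\|_2^2.$$

Put $W=\sum W_\nu$, so that $DW=G$. By (\ref{lambda}), $\sum_\nu\lambda_\nu(\zeta)^{-2}\lambda_\nu(\eta)^{-2}\le C$. The Cauchy--Schwarz inequality now gives
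$$\|W\|_2^2\le C\sum_\nu\|(\lambda_\nu\otimes\lambda_\nu)W_\nu\|_2^2\le C\frac kd\log(k+1)\|G\|_2^2.$$
By (\ref{norms}), this says that $\|W\|^2\le Ck\log(k+1)\|G\|_*^2$. In view of (\ref{gamma}), the theorem is proved. \qed

\section{Conclusions}
No log-concave weight reduces the worst-case local cost of the alternating projection method below order $k$ iterations per digit, whatever the length of the signal. The binomial weight comes within a factor of order $\log(k+1)$ of this limit for every $N$. By (\ref{minimax}), it is optimal among log-concave weights, up to a constant, for guarantees that are uniform in $N$.

These statements are local, and the neighborhood in Proposition \ref{p:rate} depends on the signal. They also concern speed only. Changing $w$ changes the norm in which the data are fitted, and the binomial weight strongly favors the central samples.

Two questions remain. We have not shown that the logarithm is needed when $N$ is much larger than $k$. We also do not know whether log-concavity can be dropped in Theorem \ref{t:slow}(ii), or whether the bound in (i) can be replaced by $C/k$ for all weights.

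\section{Appendix; weak factorization of binary forms}\label{appendix}
Factorizations of entire functions into two factors of almost equal modulus were constructed by Yulmukhametov \cite{Yul}. Proposition \ref{p:factor} allows sums of products, and its proof is algebraic. It starts from the self-duality of evaluation at the zeros of $g$, familiar from Reed--Solomon codes.

\begin{proof}[Proof of Proposition \ref{p:factor}]
Replace $g$ by $g\circ L^{-1}$, and $\mu$ by the image of $|L\zeta|^{2n}d\mu$ under $\zeta\mapsto L\zeta/|L\zeta|$. This reduces the statement to $L=I$. Put
$$M=\sup_t\int\frac{|g(\zeta)|}{[\zeta,t]}\,d\mu(\zeta)\ \ge\int|g|\,d\mu.$$
The case $n=0$ is trivial. Both $M$ and the least possible norm of $W$ are seminorms in $g$, hence continuous. We may therefore assume that $g$ has simple zeros, represented by unit vectors $t_1,\dots,t_{2n}$.

\emph{Step 1: interpolation.} Let $g_j$ be the value of $g(\zeta)/(\zeta\wedge t_j)$ at $t_j$. For $h\in\cP_{2n-1}$, Lagrange's formula reads
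\begin{equation}\label{lagrange}
\frac{h(\zeta)}{g(\zeta)}=\sum_j\frac{h(t_j)}{g_j\,(\zeta\wedge t_j)}.
\end{equation}
Fix square roots of the $g_j$. For a form $a$, put $\hat a=(a(t_j)/\sqrt{g_j})_j\in\C^{2n}$, and use the same notation in each variable for tensors. The map $a\mapsto\hat a$ is injective on $\cP_{n-1}$ and on $\cP_n$.

Let $b,b'\in\cP_{n-1}$ and fix a unit vector $\zeta$. Applying (\ref{lagrange}) to $h(\eta)=(\zeta\wedge\eta)b(\eta)b'(\eta)$ and to $h(\eta)=\langle\eta,\zeta\rangle b(\eta)^2$ gives
$$\sum_j\hat b_j\hat b'_j=0,\qquad|b(\zeta)|^2\le|g(\zeta)|\sum_j\frac{|\hat b_j|^2}{[\zeta,t_j]}.$$
The inequality implies
\begin{equation}\label{embed}
\|b\|_{L^2(\mu)}^2\le M|\hat b|^2,\qquad b\in\cP_{n-1}.
\end{equation}
The identity says that the $n$-dimensional space $U=\widehat{\cP_{n-1}}$ is orthogonal to its complex conjugate. The orthogonal projection $P$ onto $U$ therefore satisfies $P+P^T=I$.

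\emph{Step 2: the tensor $W$.} The matrix $X_{ij}=(t_i\wedge t_j)P_{ij}$ is symmetric. If $\hat b^{(j)}$ is the $j$th column of $P$, then the $j$th column of $X$ corresponds to the form $(\zeta\wedge t_j)b^{(j)}(\zeta)\in\cP_n$. Hence $X=\hat W$ for a symmetric $W\in\cP_n\otimes\cP_n$, and
$$W(\zeta,t_j)=\sqrt{g_j}\,(\zeta\wedge t_j)\,b^{(j)}(\zeta),\qquad b^{(j)}(t_j)=\sqrt{g_j}\,P_{jj}=\sqrt{g_j}/2.$$
So $W(\zeta,\zeta)$ vanishes at each $t_j$, and by symmetry its differential there is $v\mapsto g_j\,(v\wedge t_j)$. The same holds for $g$, and hence $W(\zeta,\zeta)=g(\zeta)$.

\emph{Step 3: all of $W$ but one term.} Let $R:U\oplus U\to\widehat{\cP_n}$ correspond to $(b,b')\mapsto\zeta_0b+\zeta_1b'$. It is a surjective contraction. As a $2n\times2n$ matrix, $RR^*$ has entries $\langle t_i,t_j\rangle P_{ij}$ and trace $n$. Let $0<s_0\le\dots\le s_n\le1$ be its nonzero eigenvalues, with orthonormal eigenvectors $\hat a_0,\dots,\hat a_n$. Since $\sum(1-s_i)=1$, we have $s_1\ge1/2$ and $\sum_{i\ge1}(1-s_i)=s_0$. Therefore
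\begin{equation}\label{X}
\|X\|_F^2=\|P\|_F^2-\|RR^*\|_F^2=\sum_is_i(1-s_i)\le\min(1,2s_0).
\end{equation}
Write $W=\sum x_{il}\,a_i\otimes a_l$, and put $W'=W-x_{00}\,a_0\otimes a_0$. The vectors $R^*\hat a_i/s_i$ are orthogonal preimages of the $\hat a_i$, with squared norms $1/s_i$. It follows that
$$W'(\zeta,\eta)=\sum_{\alpha,\beta=0}^1\zeta_\alpha\eta_\beta Y_{\alpha\beta}(\zeta,\eta),\qquad Y_{\alpha\beta}\in\cP_{n-1}\otimes\cP_{n-1},$$
where, by (\ref{X}),
$$\sum_{\alpha,\beta}\|\hat Y_{\alpha\beta}\|_F^2=\sum_{(i,l)\ne(0,0)}\frac{|x_{il}|^2}{s_is_l}\le\frac{2}{s_0}\|X\|_F^2\le4.$$
On unit vectors $|W'|^2\le\sum|Y_{\alpha\beta}|^2$. Using (\ref{embed}) in each variable, we get $\|W'\|_{L^2(\mu\times\mu)}\le2M$.

\emph{Step 4: the remaining term.} A form of degree $2n$ that vanishes at every $t_j$ is a multiple of $g$. Hence there is a constant $\tau$ with
$$\frac{a_0(\zeta)^2}{g(\zeta)}=\tau+\sum_j(\hat a_0)_j^2\,\frac{\langle\zeta,t_j\rangle}{\zeta\wedge t_j},$$
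and so $\|a_0\|_{L^2(\mu)}^2\le M(1+|\tau|)$. Each fraction in the sum has $\sigma$-mean zero. Integrating $W(\zeta,\zeta)/g(\zeta)=1$ therefore gives
\begin{equation}\label{mean}
1=x_{00}\tau+\int\frac{W'(\zeta,\zeta)}{g(\zeta)}\,d\sigma.
\end{equation}

For a unit vector $t$, let $t^\perp$ be the unit vector orthogonal to $t$ with $t^\perp\wedge t=1$. Then $\zeta=\langle\zeta,t\rangle t+(\zeta\wedge t)t^\perp$, so $\int\zeta/(\zeta\wedge t)\,d\sigma=t^\perp$. Put $F_{\alpha\beta}=\diag\big((t_j)_\alpha(t_j^\perp)_\beta\big)_j$. Apply (\ref{lagrange}) to $\zeta_\alpha Y_{\alpha\beta}(\zeta,\zeta)$, and note that $\hat Y_{\alpha\beta}=P\hat Y_{\alpha\beta}P^T=P\hat Y_{\alpha\beta}(I-P)$. The integral in (\ref{mean}) thus equals
$$\sum_{\alpha,\beta}\tr(F_{\alpha\beta}\hat Y_{\alpha\beta})=\sum_{\alpha,\beta}\tr\big((I-P)F_{\alpha\beta}P\,\hat Y_{\alpha\beta}\big).$$
Up to order and signs, the four numbers $t_\alpha(t^\perp)_\beta$ are the entries of the matrix $tt^*$. Also $\|t_it_i^*-t_jt_j^*\|_F^2=2[t_i,t_j]^2$. Hence
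$$\sum_{\alpha,\beta}\|(I-P)F_{\alpha\beta}P\|_F^2\le\sum_{\alpha,\beta}\|F_{\alpha\beta}P-PF_{\alpha\beta}\|_F^2=2\|X\|_F^2\le2.$$
So the integral has modulus at most $2\sqrt2$, and $|x_{00}\tau|\le1+2\sqrt2$. Since $|x_{00}|\le1$ by (\ref{X}), we conclude that
$$\|W\|_{L^2(\mu\times\mu)}\le2M+|x_{00}|\,M(1+|\tau|)\le(4+2\sqrt2)M\le7M,$$
as claimed.
\end{proof}

\end{document}
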